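# A Short Proof of the Depthwise Scaling Limit of Residual Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bordelon, Noci, Li, Hanin and Pehlevan (2023) used a path integral to derive dynamical mean field theory (DMFT) equations for the training of wide, deep residual networks with $1/\sqrt{\text{depth}}$ branches. We prove these equations, response functions included, from classical facts about Gaussian processes. Gaussian conditioning gives the width limit. One contraction estimate, uniform in depth, gives existence, uniqueness and the depth limit. Activations are smooth, and width tends to infinity before depth. For SGD the result holds for any number of steps. For gradient flow it holds on every interval on which the limiting equations have a bounded solution, and we show that such an interval exists.

## 1 Introduction

Hyperparameters tuned on a small network are useful for a large one when both approximate the same limit. For residual networks in $\mu$P with $1/\sqrt{\text{depth}}$ branches, Bordelon et al. (2023, Propositions 1 and 3) describe this limit by closed stochastic equations for one neuron. They introduce conjugate fields, evaluate a saddle point, estimate the size of the response functions, and pass to a continuum of layers. By their own account this is not a formal proof. One obstacle is that, after a single update, the preactivations depend on the backward noise at all depths. The integral in the backward equation is then not an Itô integral.

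**Question: *Can these equations be proved with classical Gaussian tools alone?***

We give such a proof, with three ingredients:

- An infinitely wide weight matrix acts as $I+J^*$, for independent Gaussian isometries $I$ and $J$. Integration by parts turns the adjoint into the response term (Appendices A and D).
- A preactivation is a Lipschitz path plus a path independent of the backward noise. Summation by parts therefore defines the backward integral at every depth, finite or infinite (Appendix B).
- The self-consistency map is a contraction, uniformly in depth (Appendix C).

No action, saddle point or nondegeneracy assumption is needed, and no earlier limit theorem for networks is invoked.

We take width to infinity before depth, as in the derivation that leads to their Proposition 3. We do not prove their further claim that the two limits commute. Nor do we exclude a finite-time blow-up of the limiting equations under gradient flow.

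Section 2 defines the model and Section 3 states the result. Sections 4 and 5 discuss earlier work and limitations. The appendices contain the proof.

## 2 Framework

The network has width $N$ and $L$ residual blocks:
$$
h^0=\frac{W^{\rm in}x}{\sqrt D},\qquad h^{\ell+1}=h^\ell+\frac{W^\ell\phi(h^\ell)}{\sqrt{LN}},\qquad f=\frac{w\cdot\phi(h^L)}{\gamma_0N}. \tag{1}
$$
All weights start as independent standard Gaussians, and $g^\ell=N\gamma_0\,\partial f/\partial h^\ell$. The matrices $W^\ell$ are trained with learning rate $\eta_0\gamma_0^2N$. The weights $W^{\rm in}$ and $w$ stay fixed, which is the setting that gives the tangent kernel in their Proposition 3.

**Assumptions.** The derivatives of $\phi$ of orders 1 to 6 are bounded, as for the identity, tanh, softplus and GELU. Inputs lie in a compact subset of $\mathbb R^D$. The error signal $\Delta=-\partial\mathcal L/\partial f$ is a Lipschitz function of $(f,x)$.

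We write $\alpha=(x,t)$ and $\beta=(x',s)$, and $\beta\prec\alpha$ means $s<t$. A finite measure $\nu$ encodes training up to a horizon $T$:

- For gradient flow on a data distribution $p$, times lie in $[0,T]$ and $\nu(d\beta)=\eta_0\gamma_0\,p(dx')\,ds$.
- For SGD with given minibatches $\mathfrak B_s$, times lie in $\{0,\dots,T\}$ and $\nu=\eta_0\gamma_0\sum_s|\mathfrak B_s|^{-1}\sum_{x'\in\mathfrak B_s}\delta_{(x',s)}$.

The symbol $\int_{\beta\prec\alpha}$ always denotes integration against $\nu$.

## 3 The Limit of Large Width and Depth

### 3.1 The DMFT Equations at Any Depth

For layer time $\tau$ in the cell $[\ell/L,(\ell+1)/L)$, let $\underline\tau$ and $\overline\tau$ be the left and right endpoints of the cell. For $L=\infty$, put $\underline\tau=\overline\tau=\tau$. The single-site process is
$$
\begin{aligned}
h_\alpha(\tau)&=u_\alpha(\tau)+\int_0^\tau\mu_\alpha(\sigma)\,d\sigma,\\
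g_\alpha(\tau)&=w\,\phi'(h_\alpha(1))+\int_\tau^1\phi'(h_\alpha(\underline\sigma))\Big[dr_\alpha(\sigma)+\big(\zeta_\alpha(\sigma)+b_\alpha(\sigma)\phi(h_\alpha(\underline\sigma))\big)d\sigma\Big],
\end{aligned}\tag{2}
$$
with memory terms
$$
\mu_\alpha(\tau)=\int_{\beta\prec\alpha}C^h_{\alpha\beta}(\tau)\,g_\beta(\overline\tau),\qquad
\zeta_\alpha(\tau)=\int_{\beta\prec\alpha}C^g_{\alpha\beta}(\tau)\,\phi(h_\beta(\underline\tau)). \tag{3}
$$
For $L=\infty$, the $dr$ integral is the limit in probability of its Riemann sums. The sources $w\sim\mathcal N(0,1)$, $u$ and $r$ are independent and centered Gaussian, with
$$
\mathbb E\,u_\alpha(\tau)u_\beta(\tau')=\frac{x\cdot x'}D+\int_0^{\tau\wedge\tau'}\Phi_{\alpha\beta},\qquad
\mathbb E\,r_\alpha(\tau)r_\beta(\tau')=\int_0^{\tau\wedge\tau'}G_{\alpha\beta}.
$$
With $\Delta_\beta=\Delta(f_\beta,x')$, the system is closed by
$$
\begin{gathered}
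\Phi_{\alpha\beta}(\tau)=\mathbb E\,\phi(h_\alpha(\underline\tau))\phi(h_\beta(\underline\tau)),\qquad
G_{\alpha\beta}(\tau)=\mathbb E\,g_\alpha(\overline\tau)g_\beta(\overline\tau),\qquad
f_\alpha=\gamma_0^{-1}\mathbb E\,w\phi(h_\alpha(1)),\\
C^h_{\alpha\beta}=\Phi_{\alpha\beta}\Delta_\beta+A_{\alpha\beta},\qquad C^g_{\alpha\beta}=G_{\alpha\beta}\Delta_\beta+B_{\alpha\beta},\\
A_{\alpha\beta}(\tau)=\mathbb E\,\frac{\delta\phi(h_\alpha(\underline\tau))}{\delta\,dr_\beta(\tau)},\qquad
B_{\alpha\beta}(\tau)=\mathbb E\,\frac{\delta g_\alpha(\overline\tau)}{\delta\,du_\beta(\tau)}.
\end{gathered}\tag{4}
$$
The responses $A$ and $B$ are densities with respect to $\nu$ on $\beta\prec\alpha$. The response of $g_\alpha$ also has an atom at $\beta=\alpha$, whose mass is $b_\alpha(\tau)$. Equation (14) gives all three explicitly.

For $L=\infty$ and gradient flow, these are the equations of Bordelon et al. Their $C_h$ and $C_g$ absorb the factor $p(x')$, and their $B$ includes the atom.

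We call a solution *bounded* if $\Phi,G,A,B,b,f$ are bounded, everything is jointly measurable, and $\int\sup_\tau(|h_\beta|+|g_\beta|)\,d\nu<\infty$ almost surely.

### 3.2 The Main Result

**Proposition 1.** *The system (2)–(4) with $L=\infty$ has at most one bounded solution, in law. One exists for every $T$ under SGD, and for all sufficiently small $T>0$ under gradient flow. For every horizon $T$ on which one exists, the following hold.*

1. *For large $L$, the depth-$L$ system has a bounded solution whose $\Phi,G,A,B,b,f$ are uniformly within a constant times $L^{-1/4}$ of the limiting ones.*
2. *Let $\ell=\lfloor\tau L\rfloor$. The network's output and its kernels $N^{-1}\phi(h^\ell_\alpha)\cdot\phi(h^\ell_\beta)$ and $N^{-1}g^{\ell+1}_\alpha\cdot g^{\ell+1}_\beta$ converge uniformly to $f$, $\Phi$ and $G$. For finitely many pairs $(\alpha,\tau)$, the joint empirical law of $(h^\ell_\alpha,g^{\ell+1}_\alpha)$ over neurons converges to the joint law of $(h_\alpha(\tau),g_\alpha(\tau))$ in the Wasserstein distance $W_2$.*
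3. *Under gradient flow, $f(x,0)=0$ and*
$$
\partial_tf(x,t)=\eta_0\int K(x,x',t)\,\Delta_{(x',t)}\,p(dx'),\qquad K(x,x',t)=\int_0^1(G\Phi)_{(x,t),(x',t)}(\tau)\,d\tau. \tag{5}
$$

*Convergence in part 2 means that $\lim_{L\to\infty}\limsup_{N\to\infty}\mathbb P(\text{error}>\varepsilon)=0$ for every $\varepsilon>0$.*

### 3.3 An Exactly Solvable Check

Take $\phi(z)=z$ and one SGD step on one input, with $|x|^2=D$, square loss and target $y$. Between steps 1 and 0 we have $\Phi(\tau)=e^\tau$, and (14) gives $A(\tau)=\int_0^\tau(ye^\sigma+A(\sigma))\,d\sigma$. Thus $A(\tau)=y\tau e^\tau$, as Bordelon et al. found. The new output is
$$\eta_0y\int_0^1(1+\tau)e^\tau d\tau=\eta_0ye,$$
in agreement with Zhang & Hayou (2026). Dropping $A$ would give $\eta_0y(e-1)$.

## 4 Related Works

Feature learning limits at fixed depth go back to Yang & Hu (2021) and Bordelon & Pehlevan (2022). For $1/\sqrt L$ branches, Hayou & Yang (2023) treat initialization. Yang et al. (2023) prove a depth limit for trained linear networks, and Zhang & Hayou (2026) prove that width and depth commute for those networks. Yao et al. (2025) study nonlinear networks under SGD and argue for a limit without response terms. Section 3.3 shows that these terms contribute at order one. Chaintron et al. (2026a,b) prove joint limits for a different model, with two-layer blocks and $1/L$ branches. We know of no earlier proof of (2)–(4) for nonlinear $\phi$.

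Several ideas below are borrowed:

- Lemma 1 is a version of the Tensor Programs theorem, proved by the conditioning method of Bolthausen (2014) and Bayati & Montanari (2011). Agazzi et al. (2026) also remove redundant matrix products.
- The representation $I+J^*$ appears in Altrock & Dereich (2026) for fixed depth and discrete time. It parallels Voiculescu's construction of circular operators.
- Chaintron et al. (2026b) obtain responses from Gaussian adjoints by integration by parts. They also prove a nearly Lipschitz gradient bound similar to (8).
- Solving DMFT equations by a weighted contraction, and reaching flows through time discretization, follow Celentano et al. (2021).
- Formula (9) is an elementary nonlinear Young integral (Hu & Lê, 2014).

Our contribution is the depth-uniform analysis in Appendices B and C, and the resulting proof.

## 5 Discussion

Finite and infinite depth solve the same fixed-point problem, up to a rounding of layer time. Once the backward integral is written in the form (9), that rounding is a small perturbation.

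**Limitations.** The original proposition lists no hypotheses, and our result falls short of its broadest reading in three ways. First, the smoothness assumption excludes ReLU. Second, joint limits are covered only when $N$ grows fast enough relative to $L$. Third, under gradient flow we do not show that the limiting equations have a bounded solution for all time.

**Future Directions.** A version of (8) with constants independent of depth would be a main step toward commutativity. An a priori bound on the responses would address the restriction on time.

# Appendix

The letter $\kappa$ denotes a constant that may change between lines, and $\lesssim$ hides such a constant. A variable $Y$ is *sub-Gaussian* if $\mathbb Ee^{Y^2/\kappa}\le2$. Sums and $\nu$-integrals preserve this property. We use the following classical facts, with all Gaussian processes centered and separable.

- **Matrix norm.** An $N\times N$ matrix of independent $\mathcal N(0,1/N)$ entries has norm at most 3 with probability tending to one.
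- **Burkholder–Davis–Gundy (BDG).** For $p<\infty$, the running maximum of a Hilbert-valued Wiener integral has $L^p$ norm at most $\kappa_p$ times the $L^2$ norm of the full integral.
- **Sudakov–Fernique.** If Gaussian processes satisfy $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2$ for all $i,j$, then $\mathbb E\sup X\le\mathbb E\sup Y$.
- **Gaussian concentration.** If a Gaussian process has variances at most $\sigma^2$, then $\mathbb P(\sup|X|>\mathbb E\sup|X|+v)\le e^{-v^2/2\sigma^2}$.
- **Cameron–Martin.** For a standard Gaussian sequence $\omega$ and $e\in\ell^2$, we have $\mathbb EF(\omega+e)=\mathbb E[F(\omega)\exp(e\cdot\omega-|e|^2/2)]$.
- **Gronwall.** If nonnegative functions satisfy $y_\alpha\le F_\alpha+\int_{\beta\prec\alpha}Y_\beta y_\beta$ with finite integrals, then $y_\alpha\le F_\alpha+e^{\int Yd\nu}\int_{\beta\prec\alpha}Y_\beta F_\beta$.

## A The Width Limit at Fixed Depth

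### A.1 An Operator Model for the Initial Weights

Let $\Omega=\mathbb R^{\mathbb N}$ carry the standard Gaussian measure, and let $\mathcal H=L^2(\Omega)$. Use one coordinate as $w$ and $D$ coordinates as $W^{\rm in}$. Split the rest into two infinite families. Sending an orthonormal basis of $L^2([0,1];\mathcal H)$ to each family defines isometries
$$I,J:L^2([0,1];\mathcal H)\to\mathcal H$$
with independent Gaussian ranges. Let $1_\ell$ be the indicator of cell $\ell$. For $a\in\mathcal H$, put
$$I_\ell a=\sqrt L\,I(1_\ell a),\qquad J_\ell a=\sqrt L\,J(1_\ell a),\qquad Z^\ell=I_\ell+J_\ell^*.$$
Then $\|Z^\ell\|\le2$. We compare $\mathcal H$ with $\mathbb R^N$, equipped with the inner product $a\cdot c/N$ and the matrices $Z^\ell=W^\ell(0)/\sqrt N$.

A *program* starts from $w$ and the columns of $W^{\rm in}$, and performs finitely many steps of three kinds:

- (a) Apply a continuous function of at most linear growth coordinatewise to earlier vectors.
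- (b) Form a linear combination whose coefficients are continuous functions of earlier inner products.
- (c) Apply some $Z^\ell$ or $Z^{\ell*}$. We call the argument a right or left *query*, respectively.

**Lemma 1.** *The joint empirical law of a program's vectors in $\mathbb R^N$ converges in $W_2$, in probability, to their joint law in $\mathcal H$.*

*Proof.* Suppose first that, in $\mathcal H$, the right queries of each $Z^\ell$ are linearly independent, and so are its left queries. We use induction on the length. Steps (a) and (b) preserve $W_2$ convergence.

For (c), by symmetry consider a new right query $a$ of $Z=Z^\ell$. Let $P$ and $Q$ project onto the spans of the earlier right queries $a_i$ and left queries $c_j$. With $a^\perp=a-Pa$,
$$Za=ZPa+QZa^\perp+(1-Q)Za^\perp.$$
The first two terms are combinations of the known vectors $Za_i$ and $c_j$. Since $\langle c_j,Za^\perp\rangle=\langle Z^*c_j,a^\perp\rangle$, their coefficients are the same functions of known inner products in both spaces. These coefficients converge because the limiting Gram matrices are invertible.

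In $\mathbb R^N$, each query is determined by earlier answers. Conditioning on the past therefore imposes only linear constraints on $Z$, and leaves the Gaussian block $(1-Q)Z(1-P)$ unconstrained. The third term is conditionally distributed as $\|a^\perp\|(1-Q)z$, with $z$ a standard Gaussian vector and $\mathbb E\|Qz\|^2\lesssim1/N$. By the law of large numbers, it adds an independent $\mathcal N(0,\|a^\perp\|^2)$ coordinate to the limiting law.

In $\mathcal H$, let $\mathcal F$ be generated by $w$, $W^{\rm in}$, and the images of all earlier right and left queries under the corresponding $I_{\ell'}$ and $J_{\ell'}$. Inductively, all earlier vectors are $\mathcal F$-measurable. If $Qc=0$, then $J_\ell c$ is independent of $\mathcal F$, so $\langle J_\ell^*a^\perp,c\rangle=0$. Hence $(1-Q)J_\ell^*a^\perp=0$. Likewise $I_\ell a^\perp$ is independent of $\mathcal F$, so $QI_\ell a^\perp=0$. The third term is thus $I_\ell a^\perp$, an independent $\mathcal N(0,\|a^\perp\|^2)$ variable. This closes both inductions.

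In general, whenever a query is a linear combination of earlier ones in $\mathcal H$, replace its answer by the same combination of earlier answers. The modified program is covered by the case above, and nothing changes in $\mathcal H$. In $\mathbb R^N$, each vector changes by $o(1)$ in norm, by induction. Indeed, the matrices are bounded, and steps (a) and (b) send $o(1)$ changes of $W_2$-convergent inputs to $o(1)$ changes. ∎

### A.2 From Programs to Training

In either space, let $V=(V^\ell)$ be Hilbert–Schmidt operators, measured in that norm, and put $U^\ell=L^{-1/2}Z^\ell+L^{-1}V^\ell$. Define
$$
h^{\ell+1}=h^\ell+U^\ell\phi(h^\ell),\qquad \xi^\ell=U^{\ell*}g^{\ell+1},\qquad g^\ell=g^{\ell+1}+\phi'(h^\ell)\xi^\ell, \tag{6}
$$
with $h^0=W^{\rm in}x/\sqrt D$, $\xi^L=w$, $g^{L+1}=0$ and $f=\langle w,\phi(h^L)\rangle/\gamma_0$. Consider
$$
V(t)=\int_{s<t}F(V(s),x')\,d\nu,\qquad F^\ell(V,x)=\Delta(f,x)\,g^{\ell+1}\otimes\phi(h^\ell). \tag{7}
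$$
In $\mathbb R^N$ this is exactly the training of (1), with $V^\ell=\sqrt{L/N}\,(W^\ell(t)-W^\ell(0))$.

**Lemma 2.** *Fix $L$. Suppose that (7) has a norm-bounded solution $\bar V$ in $\mathcal H$ whose fields $\xi^\ell_\alpha$ are sub-Gaussian uniformly in $\alpha$. Then, in probability as $N\to\infty$, the network's outputs and kernels converge uniformly to those of $\bar V$. The joint empirical law of finitely many fields converges in $W_2$.*

*Proof.* Constants here may depend on $L$. Work in the ball $\|V\|\le\sup_t\|\bar V(t)\|+2$, on the event that the initial weights have bounded norms. There all fields and $F$ are bounded in norm, and $h^\ell$ and $f$ are Lipschitz in $(V,x)$. For $\rho\ge1$,
$$\|\phi'(h)\xi-\phi'(h')\xi'\|\lesssim\|\xi-\xi'\|+\rho\|h-h'\|+\|(|\xi'|-\rho)_+\|.$$
Put $e_\rho(V,x)=\sum_\ell\|(|\xi^\ell|-\rho)_+\|$. By backward induction in (6), the fields and $F$ at $(V,x)$ and $(V',x')$ differ by at most
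$$
\kappa\rho\,(\|V-V'\|+|x-x'|)+\kappa\,e_\rho(V',x'). \tag{8}
$$
Only one power of $\rho$ appears, because it multiplies only forward differences.

Define $V_n$ by rounding in the integrand of (7): inputs go to a finite $1/n$-net, and times go down to multiples of $1/n$. The fields of $V_n$ at the grid points form a program. By (8) and Gronwall, an exact solution $V$ in the same space satisfies
$$\sup_t\|V(t)-V_n(t)\|\lesssim e^{\kappa\rho}\big(n^{-1}+\sup e_\rho\big).$$
The supremum of $e_\rho$ may be taken either along $V$ or over the grid points of $V_n$. The same bound compares the fields of $V$ with those of $V_n$ at the rounded points. It holds until a trajectory leaves the ball. When it is small, and one trajectory stays away from the boundary, it also prevents that exit.

In $\mathcal H$, use $e_\rho\lesssim e^{-\rho^2/\kappa}$ along $\bar V$. Letting $n\to\infty$ and then $\rho\to\infty$ shows that $V_n$ and its fields converge uniformly to those of $\bar V$. In particular, $\limsup_n\sup e_\rho\lesssim e^{-\rho^2/\kappa}$ along $V_n$.

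In $\mathbb R^N$, use $e_\rho$ along $V_n$. By Lemma 1, this quantity and $\|V_n\|$ converge to their values in $\mathcal H$, as do the outputs, kernels and empirical laws of $V_n$. Now let $N\to\infty$, then $n\to\infty$, then $\rho\to\infty$. ∎

## B The Single-Site Process, Uniformly in Depth

A *trial order parameter* is a measurable family
$$q=\big(a_\alpha(\tau),\,C^h_{\alpha\beta}(\tau);\ c_\alpha(\tau),\,b_\alpha(\tau),\,C^g_{\alpha\beta}(\tau)\big),\qquad\beta\prec\alpha,$$
where $a,c$ take values in $\mathcal H$ and the other entries are scalars. Let $\mathcal Q_\Lambda$ consist of those $q$ whose entries all have norm at most $\Lambda$. Each such $q$ defines sources
$$u_\alpha(\tau)=W^{\rm in}x/\sqrt D+I(1_{[0,\tau]}a_\alpha),\qquad r_\alpha(\tau)=J(1_{[0,\tau]}c_\alpha).$$
These are independent Gaussian martingales in $\tau$. We take versions that are continuous in $\tau$ and jointly measurable.

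Constants may now depend on $\Lambda$ and $T$, but not on $L$, $\alpha$ or $\beta$. The norms $\|\cdot\|_1,\|\cdot\|_2,\|\cdot\|_\infty$ refer to layer time. A random variable is $\mathcal O(d)$ if its $L^p(\Omega)$ norm is at most $\kappa_pd$ for every $p<\infty$. Hölder's inequality gives $\mathcal O(1)\mathcal O(d)=\mathcal O(d)$.

We compare $q\in\mathcal Q_\Lambda$ at depth $L$ with $q'\in\mathcal Q_\Lambda$ at depth $L'\in\{L,\infty\}$. Write $\delta$ for the difference between corresponding quantities. Put $\epsilon=0$ if $L'=L$, and $\epsilon=L^{-1/4}$ otherwise. With $C=\operatorname{diag}(C^g,C^h)$, set
$$d_\alpha=\epsilon+\|\delta a_\alpha\|_2+\|\delta c_\alpha\|_2+\|\delta b_\alpha\|_2+\int_{\beta\prec\alpha}\|\delta C_{\alpha\beta}\|_2,\qquad \bar d_\alpha=d_\alpha+\int_{\beta\prec\alpha}d_\beta.$$

### B.1 The Backward Integral

Fix $\alpha$ and omit it. Let $\mathcal S$ be the Hilbert space with norm
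$$\|F\|_{\mathcal S}^2=\sum_{j\le4}\int|F^{(j)}(z)|^2\frac{dz}{1+z^2}.$$
Sobolev's inequality on unit intervals gives $|F^{(j)}(z)|\lesssim(1+|z|)\|F\|_{\mathcal S}$ for $j\le3$. The map $v\mapsto\phi'(v+\cdot)$ is bounded and Lipschitz from $\mathbb R$ to $\mathcal S$. Given $u$, therefore,
$$M(\tau,z)=\int_\tau^1\phi'(u(\underline\sigma)+z)\,dr(\sigma)$$
is an $\mathcal S$-valued Wiener integral. BDG gives $\sup_\tau\|M(\tau)\|_{\mathcal S}=\mathcal O(1)$.

For a Lipschitz path $y$, a grid point $\tau$ and $j=0,1$, summation by parts gives
$$
\int_\tau^1\phi^{(j+1)}\big((u+y)(\underline\sigma)\big)\,dr=\partial_z^jM(\tau,y(\tau))+\int_\tau^1\partial_z^{j+1}M(\overline\sigma,y(\sigma))\,\dot y(\sigma)\,d\sigma. \tag{9}
$$
For $L=\infty$ we take (9) as the definition, for every $\tau$. It makes sense for all $y$ at once, so $y$ may depend on $r$.

By BDG, the oscillation of $u$ or $M$ over one cell is $\mathcal O(L^{-1/2})$. Summing $p$-th moments with $p\ge4$ shows that the largest oscillation over the $L$ cells is $\mathcal O(L^{-1/4})$. Applying BDG also to differences gives
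$$
\sup_\tau\big(|\delta[u(\underline\tau)]|+\|\delta[M(\overline\tau)]\|_{\mathcal S}\big)+|\delta u(1)|=\mathcal O(d_\alpha). \tag{10}
$$
Taking $q=q'$ shows that our definition at $L=\infty$ is the limit in probability of Riemann sums. For deterministic $y$ it is thus the Wiener integral, given $u$.

### B.2 One Forward and Backward Pass

Regard $m=(\zeta,\mu)$ as a free bounded function of $\tau$, and define $h,g$ by (2). Put $X(\tau)=(\phi(h(\underline\tau)),g(\overline\tau))$ and
$$S(\tau)=w\phi''(h(1))+\int_\tau^1\phi''(h(\underline\sigma))\,(dr+\zeta\,d\sigma)+\int_\tau^1b(\sigma)\,(\phi\phi')'(h(\underline\sigma))\,d\sigma.$$

**Lemma 3.**

*(a) The derivative of $m\mapsto X$ is the integral operator with kernel*
$$
k(\tau,\sigma)=\begin{pmatrix}0&\phi'(h(\underline\tau))\,1_{\sigma<\underline\tau}\\ \phi'(h(\underline\sigma))\,1_{\sigma\ge\overline\tau}&S(\overline\tau\vee\overline\sigma)\end{pmatrix}. \tag{11}
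$$

*(b) There is a sub-Gaussian $\Xi$ such that $\|X\|_\infty+\|k\|_\infty\le\kappa\|m\|_\infty+\Xi$ for all $m$.*

*(c) If $\|m\|_\infty$ and $\|m'\|_\infty$ are $\mathcal O(1)$, then $h(\underline\tau)$, $h(1)$, $X(\tau)$ and $S(\overline\tau)$ change by at most $\mathcal O(1)\|\delta m\|_1+\mathcal O(d_\alpha)$, uniformly in $\tau$.*

*Proof.* (a) Differentiate (9) with $j=0$ and $y(\tau)=\int_0^\tau\mu$. The coefficient of the variation of $\mu(\sigma)$ is (9) with $j=1$ and lower limit $\tau\vee\overline\sigma$. The other terms of (2) are differentiated by the ordinary chain rule.

(b) Every term other than the two integrals (9) is at most $\kappa(1+|w|+\|u\|_\infty+\|m\|_\infty)$. For those integrals, let $\psi$ be $\phi'$ or $\phi''$, and condition on $u$. Let $\Gamma_n$ be the supremum of the absolute value of (9), over $\tau$ and over $n$-Lipschitz $y$ with $y(0)=0$. Split the integrand as
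$$\psi(u)1_{[\tau,1]}+\big[\psi(u+y1_{[\tau,1]})-\psi(u)\big].$$
By BDG, the first part contributes at most $\kappa$ to $\mathbb E[\Gamma_n\mid u]$. The second part gives a Gaussian process indexed by $(\tau,y)$, which vanishes at $y=0$. Its increments are dominated in $L^2$ by those of $\sup|\psi'|\int_\tau^1y(\underline\sigma)\,dr$. By summation by parts, this last process is at most $\kappa n\|r\|_\infty$. Sudakov–Fernique, applied to both signs, gives $\mathbb E[\Gamma_n\mid u]\le\kappa_1n$ for $n\ge1$.

Since $\psi$ is bounded, the integrals (9) have variances bounded independently of $n$. Gaussian concentration therefore gives
$$\mathbb P\Big(\sup_{n\ge1}\big[\Gamma_n-(\kappa_1+1)n\big]>v\Big)\le\sum_{n\ge1}e^{-(v+n)^2/\kappa}\lesssim e^{-v^2/\kappa}.$$
Choosing $n=\lfloor\|\mu\|_\infty\rfloor+1$ proves (b).

(c) Substitute (9) into $g$ and $S$, and change one factor at a time. The expressions involve $\partial_z^jM$ only for $j\le2$, and the Sobolev bound controls one further derivative. Each change thus costs a polynomial in $|w|$, $\|u\|_\infty$, $\sup_\tau\|M\|_{\mathcal S}$, $\|m\|_\infty$ and their primed versions. That polynomial is $\mathcal O(1)$, and it multiplies $\|\delta m\|_1$, $\|\delta b\|_1$ or the left side of (10). If $L\ne L'$, rounding the argument of $y$ or a limit of integration costs a further $\mathcal O(1/L)$. ∎

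### B.3 Memory and Response Functions

Equation (3) is now the pathwise Volterra equation
$$m_\alpha=\int_{\beta\prec\alpha}C_{\alpha\beta}X_\beta(m_\beta).$$
By Lemma 3(b) and Gronwall, its Picard iterates and any solution are bounded by $\kappa\int\Xi_\beta\,d\nu$. On this ball, the Lipschitz constant of $X_\beta$ is $\nu$-integrable. The iterates therefore converge to a unique solution, and
$$Y_\alpha=1+\Xi_\alpha+\|m_\alpha\|_\infty+\|X_\alpha\|_\infty+\|k_\alpha\|_\infty$$
is sub-Gaussian. In particular, $e^{\kappa\int Yd\nu}=\mathcal O(1)$.

Let $n$ be bounded and deterministic. Adding $\varepsilon n_\beta\,d\sigma$ to each $(dr_\beta,du_\beta)$ is the same as adding $\varepsilon n_\beta$ to each $m_\beta$. Differentiating the Volterra equation gives
$$
\partial_\varepsilon X_\alpha=k_\alpha n_\alpha+\int_{\beta\prec\alpha}R_{\alpha\beta}n_\beta, \tag{12}
$$
where
$$
R_{\alpha\beta}=k_\alpha\Psi_{\alpha\beta},\qquad \Psi_{\alpha\beta}=C_{\alpha\beta}k_\beta+\int_{\beta':\,\beta\prec\beta'\prec\alpha}C_{\alpha\beta'}R_{\beta'\beta}. \tag{13}
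$$
Products are compositions of operators in layer time, with $C$ acting by multiplication. Gronwall bounds the kernel of $R$:
$$\|R_{\alpha\beta}\|_\infty\lesssim Y_\alpha Y_\beta\,e^{\kappa\int Yd\nu}=\mathcal O(1).$$
These pathwise bounds hold uniformly for $|\varepsilon|\le1$, so $\partial_\varepsilon$ commutes with expectation. The responses in (4) are therefore
$$
A_{\alpha\beta}(\tau)=\mathbb ER^{11}_{\alpha\beta}(\tau,\tau),\qquad B_{\alpha\beta}(\tau)=\mathbb ER^{22}_{\alpha\beta}(\tau,\tau),\qquad b_\alpha(\tau)=\mathbb ES_\alpha(\overline\tau). \tag{14}
$$

Define a new trial order parameter $\mathcal T_Lq$ as follows. Its entries $(a_\alpha,c_\alpha)$ are $X_\alpha$, and its entries $b,C^h,C^g$ are computed from (4) and (14). Since $I$ and $J$ are isometries, a fixed point of $\mathcal T_L$ is a bounded solution of (2)–(4).

**Lemma 4.** *The fields in Lemma 3(c) change by $\mathcal O(\bar d_\alpha)$. Hence $f_\alpha$ and the new entries $a_\alpha,b_\alpha,c_\alpha$ change by at most $\kappa\bar d_\alpha$, and $\Phi_{\alpha\beta},G_{\alpha\beta}$ change by at most $\kappa(\bar d_\alpha+\bar d_\beta)$. The responses $A_{\alpha\beta},B_{\alpha\beta}$ and the new entries $C_{\alpha\beta}$ change by at most*
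$$\kappa\Big(\bar d_\alpha+\bar d_\beta+\|\delta C_{\alpha\beta}\|_2+\int_{\beta':\,\beta\prec\beta'\prec\alpha}\|\delta C_{\beta'\beta}\|_2\Big).$$

*Proof.* First change $m$, using Lemma 3(a,b). Then change $(q,L)$ at fixed $m$, using Lemma 3(c). This gives
$$\|\delta X_\beta\|_\infty\le\kappa(Y_\beta+Y'_\beta)\|\delta m_\beta\|_1+\mathcal O(d_\beta).$$
Subtracting the two Volterra equations,
$$\|\delta m_\alpha\|_1\le\mathcal O(\bar d_\alpha)+\kappa\int_{\beta\prec\alpha}(Y_\beta+Y'_\beta)\|\delta m_\beta\|_1.$$
Gronwall yields $\|\delta m_\alpha\|_1=\mathcal O(\bar d_\alpha)$. With Lemma 3(c), this proves the first two sentences.

By (11), $\delta k_\alpha(\tau,\sigma)$ is uniformly $\mathcal O(\bar d_\alpha)$, except when $L\ne L'$ and $\tau,\sigma$ share a cell. There it is $\mathcal O(1)$. Every factor $k$ in $R$ has at least one variable integrated, so these cells contribute $\mathcal O(1/L)$. Subtracting the two copies of (13) gives
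$$\|\delta R_{\alpha\beta}\|_\infty\le\mathcal O\big(\bar d_\alpha+\bar d_\beta+\|\delta C_{\alpha\beta}\|_2\big)+\kappa Y'_\alpha\int_{\beta':\,\beta\prec\beta'\prec\alpha}\|\delta R_{\beta'\beta}\|_\infty.$$
Divide by $Y'_\alpha$, apply Gronwall at fixed $\beta$, and take expectations. This bounds $\delta A$ and $\delta B$. The bound on the new $C$ follows from (4). ∎

## C The Depth Limit from One Contraction

Let $\Pi$ project each entry onto the ball of radius $\Lambda$.

**Lemma 5.** *For every $T$, $\Lambda$ and $L\le\infty$, the map $\Pi\mathcal T_L$ is a contraction of $\mathcal Q_\Lambda$ in a norm equivalent to the supremum norm. Its fixed point $q^L$ satisfies*
$$\sup|q^L-q^\infty|+\sup|\mathcal T_Lq^L-\mathcal T_\infty q^\infty|\lesssim L^{-1/4}.$$

*Proof.* Order the entries as backpropagation visits them. Give the forward entries $a,C^h$ the position $\theta=\tau$. Give the backward entries $c,b,C^g$ the position $\theta=2-\tau$.

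Consider an entry of $\mathcal T_Lq$ with first index $\alpha$ and position $\theta$. By (2), (11) and (13), it uses the entries of $q$ with first index $\alpha$ only at positions up to $\theta$. We may thus make $q'$ agree with $q$ on the remaining entries with that index. In Lemma 4, this restricts the norms in $d_\alpha$ and $\|\delta C_{\alpha\beta}\|_2$ to positions up to $\theta$.

Let $\|q\|_*$ be the supremum of the norms of the entries, each divided by its weight:
$$e^{\lambda_1\theta+\lambda_2t}\ \text{ for }a_\alpha,b_\alpha,c_\alpha,\qquad e^{\lambda_1\theta}\big(e^{\lambda_2t}+\Gamma e^{\lambda_2s}\big)\ \text{ for }C_{\alpha\beta}.$$
For both training rules, $\chi=\sup_\alpha\int_{\beta\prec\alpha}e^{-\lambda_2(t-s)}$ tends to zero as $\lambda_2\to\infty$. Suppose that $\Gamma\ge1$, $\Gamma\chi\le1$ and $\|\delta q\|_*\le1$. Apart from $\epsilon$, the terms in Lemma 4 are bounded as follows, up to constants and relative to the weight of the output entry.

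- The restricted terms $d_\alpha$ and $\|\delta C_{\alpha\beta}\|_2$ contribute $\lambda_1^{-1/2}$, by integrating $e^{2\lambda_1\theta'}$ over $\theta'\le\theta$.
- The term $\bar d_\beta\lesssim e^{2\lambda_1+\lambda_2s}$ occurs only for the entries $C_{\alpha\beta}$. It contributes $e^{2\lambda_1}/\Gamma$.
- The terms $\int d_\beta$ and $\int\|\delta C_{\beta'\beta}\|_2$ contribute $e^{2\lambda_1}\Gamma\chi$.

Choose $\lambda_1$, then $\Gamma$, then $\lambda_2$ large. By homogeneity of these bounds,
$$\|\mathcal T_Lq-\mathcal T_{L'}q'\|_*\le\tfrac12\|q-q'\|_*+\kappa\epsilon.$$
The projection $\Pi$ is 1-Lipschitz. Taking $L'=L$ gives the contraction. Taking $L'=\infty$ at the two fixed points gives the rate. ∎

**Lemma 6.** *Under SGD for every $T$, and under gradient flow for small $T$, one can choose $\Lambda$ so that $q^\infty=\mathcal T_\infty q^\infty$.*

*Proof.* Write $q=q^\infty$. Its entries are no larger than those of $\mathcal T_\infty q$. We bound the latter by a constant independent of $\Lambda$, and then choose $\Lambda$ above that constant.

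Let $|\cdot|_2$ be the $L^2(\Omega)$ norm. In this proof $\kappa$ is independent of $\Lambda$. Equations (2), (9), (11) and (13), together with BDG, give
$$
\begin{aligned}
|h_\alpha(\tau)|_2&\le\kappa\big(1+\|a_\alpha1_{[0,\tau]}\|_2\big)+\int_0^\tau|\mu_\alpha|_2,\\
|g_\alpha(\tau)|_2+|S_\alpha(\tau)|_2&\le\kappa_\alpha\big(1+\|c_\alpha1_{[\tau,1]}\|_2+\|b_\alpha1_{[\tau,1]}\|_2\big)+\kappa\int_\tau^1|\zeta_\alpha|_2,\\
|A_{\alpha\beta}(\tau)|&\le\kappa\int_0^\tau|\Psi^{21}_{\alpha\beta}(\sigma,\tau)|_2\,d\sigma,\\
|B_{\alpha\beta}(\tau)|&\le\kappa\int_\tau^1|\Psi^{12}_{\alpha\beta}(\sigma,\tau)|_2\,d\sigma+\sup_{\sigma\ge\tau}|S_\alpha(\sigma)|_2\int_0^1|\Psi^{22}_{\alpha\beta}(\sigma,\tau)|_2\,d\sigma.
\end{aligned}
$$
Here $\kappa_\alpha$ depends only on bounds for the eighth moments of $\|h_\alpha\|_\infty$ and $\|\mu_\alpha\|_\infty$.

*SGD.* Suppose the entries before time $t$ are bounded independently of $\Lambda$. By Appendix B, so are the earlier $\Delta$ and the moments of the earlier $X,k,R$. Both $\mu_\alpha(\sigma)$ and the second row of $\Psi_{\alpha\beta}(\sigma,\cdot)$ are linear in $C^h_{\alpha\,\cdot}(\sigma)$, with these earlier quantities as coefficients.

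Let $v(\tau)$ be the largest size of a forward entry of $\mathcal T_\infty q$ at time $t$ and position at most $\tau$. The first and third lines, with Cauchy–Schwarz for $\Phi$, give $v(\tau)^2\le\kappa(1+\int_0^\tau v^2)$. Gronwall bounds $v$, and hence $\kappa_\alpha$. Next, $\zeta_\alpha$ and the first row of $\Psi_{\alpha\beta}$ are linear in $C^g_{\alpha\,\cdot}$. The second and fourth lines therefore give the same inequality for the backward entries, starting from $\tau=1$. Induction on $t$ finishes this case.

*Gradient flow.* Given $\Lambda$, the supremum norms of $m_\alpha$ and of the integral term in $\Psi$ are $\mathcal O(T)$ for $T\le1$. Take $T$ so small that their $L^8(\Omega)$ norms are at most one. Now apply Gronwall in layer time to the four lines in order. The first bounds $a$, and hence $\kappa_\alpha$, $\Phi$ and $\Delta$. The second bounds $c$, $b$, $G$ and $|k(\tau,\sigma)|_2$. The third bounds $C^h$, and the fourth bounds $C^g$. None of these bounds depends on $\Lambda$. ∎

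## D Final Result: Proof of Proposition 1

**Existence and uniqueness.** Lemma 6 gives existence. Now take any bounded solution with $L=\infty$, on any horizon. Embed the separable $L^2$ span of its variables $\phi(h),g$ isometrically in $\mathcal H$. Together with its $b$ and $C$, this defines a trial order parameter $q_0$. Choose $\Lambda$ with $q_0\in\mathcal Q_{\Lambda-1}$.

The law of the single-site process depends on $q$ only through $b$, $C$ and the Gram kernels of $a$ and $c$. By self-consistency, every iterate $\mathcal T_\infty^nq_0$ shares these data with $q_0$. Hence $\Pi$ never acts, and the iterates converge to $q^\infty$. Thus $q^\infty=\mathcal T_\infty q^\infty\in\mathcal Q_{\Lambda-1}$ has the law of the given solution. Any two solutions can use the same $\Lambda$, which proves uniqueness.

**Part 1.** By Lemma 5, $\mathcal T_Lq^L\in\mathcal Q_\Lambda$ for large $L$, so $q^L=\mathcal T_Lq^L$. Lemmas 4 and 5 give the stated rate. They also show that the fields converge uniformly in $L^2(\Omega)$.

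**Part 2.** Fix such an $L$, and write $h^\ell=h(\ell/L)$ and $g^\ell=g(\ell/L)$. On cell $\ell$ we have $a_\alpha=\phi(h^\ell_\alpha)$ and $c_\alpha=g^{\ell+1}_\alpha$. The kernels $k$ and $R$ are constant on products of cells.

For $v\in\mathcal H$, translate $\omega$ by $\varepsilon$ times the coefficient sequence of the Gaussian variable $J_\ell v$. This leaves $u$ and $w$ unchanged, and adds $\varepsilon\sqrt L\,\langle v,g_\beta^{\ell+1}\rangle1_\ell\,d\sigma$ to $dr_\beta$. Differentiate the Cameron–Martin formula at $\varepsilon=0$ and use (12):
$$\mathbb E\big[\phi(h^\ell_\alpha)\,J_\ell v\big]=\frac1{\sqrt L}\int_{\beta\prec\alpha}A_{\alpha\beta}\,\langle v,g^{\ell+1}_\beta\rangle.$$
Translating along $I_\ell v$ instead adds $\varepsilon\sqrt L\,\langle v,\phi(h^\ell_\beta)\rangle1_\ell\,d\sigma$ to $du_\beta$. Since $v$ is arbitrary, the two computations give
$$J_\ell^*\phi(h^\ell_\alpha)=\frac1{\sqrt L}\int_{\beta\prec\alpha}A_{\alpha\beta}\,g^{\ell+1}_\beta,\qquad I_\ell^*g^{\ell+1}_\alpha=\frac1{\sqrt L}\Big(b_\alpha\phi(h^\ell_\alpha)+\int_{\beta\prec\alpha}B_{\alpha\beta}\,\phi(h^\ell_\beta)\Big),$$
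with the responses evaluated on cell $\ell$.

Set $\bar V^\ell(t)=\int_{s<t}\Delta_\beta\,g^{\ell+1}_\beta\otimes\phi(h^\ell_\beta)\,d\nu$. Using $Z^\ell=I_\ell+J_\ell^*$ and (4), we obtain
$$U^\ell\phi(h^\ell_\alpha)=\int_{\text{cell }\ell}(du_\alpha+\mu_\alpha\,d\sigma),\qquad U^{\ell*}g^{\ell+1}_\alpha=\int_{\text{cell }\ell}\big(dr_\alpha+(\zeta_\alpha+b_\alpha\phi(h^\ell_\alpha))\,d\sigma\big).$$
So (2) is exactly (6), and $\bar V$ solves (7). The second expression is $\xi^\ell_\alpha$, which is uniformly sub-Gaussian by Appendix B.3. Lemma 2 gives the limit $N\to\infty$. Part 1 and the convergence of the fields then give the limit $L\to\infty$.

**Part 3.** At finite $N$ and $L$, the chain rule gives (5) with the kernel
$$\frac1L\sum_{\ell<L}\langle g_\alpha^{\ell+1},g_\beta^{\ell+1}\rangle\,\langle\phi(h_\alpha^\ell),\phi(h_\beta^\ell)\rangle,\qquad \alpha=(x,t),\ \beta=(x',t).$$
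Uniform convergence carries the time-integrated identity to the limit. The limiting kernels and outputs are uniform limits of continuous functions, so (5) follows. At $t=0$, the field $h=u$ is independent of $w$, so $f(x,0)=0$. ∎

**Remark.** Bordelon et al. close their system with (5) in place of the formula for $f$ in (4). That system also has at most one bounded solution. Treat $f_\alpha$ as one more entry of $q$, at position $0$. Its update is a time integral of earlier quantities, and it enters $C_{\alpha\beta}$ only through $\Delta_\beta$. The last two bounds in the proof of Lemma 5 cover these terms, so the contraction and the uniqueness argument are unchanged.
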